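# Proximal Alternating Minimization Converges under Every Definable Continuation Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lee, Cheong and Toh proved that the limit points of their safeguarded proximal alternating method for robust matrix completion are stationary for a fixed, regularized objective. We prove that the whole sequence converges, even when the objective changes at every iteration. If the objective is definable jointly in the variables and the iteration count, every bounded run has finite length and converges to a proximal stationary point of the limiting objective. Power, logarithmic and geometric schedules are all allowed. The perturbations need not be summable, and no condition links the schedule to a Łojasiewicz exponent.

In matrix completion, this lets the Tikhonov parameter tend to zero. For all data and sampling patterns, every run then either tends to infinity or converges to a stationary point of the unregularized model. If the parameters are not summable, the limit also satisfies a necessary condition for a minimum-norm completion. An example shows that a schedule which is merely monotone can destroy convergence.

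## 1 Introduction

Structure from motion, photometric stereo and collaborative filtering all require completing a low-rank matrix from noisy entries, some of them grossly wrong. Wang, Lee, Cheong and Toh (2015) model this task as

$$
\min_{(W,E)\in\mathcal C}\ F_\epsilon(W,E):=\tfrac12\|\mathcal P_\Omega(W+E-\widehat W)\|^2+\tfrac\epsilon2\|\mathcal P_{\overline\Omega}(W)\|^2, \tag{1}
$$

$$
\mathcal C=\{(W,E)\in\mathbb R^{m\times n}\times\mathbb R^{m\times n}_\Omega:\ \operatorname{rank}W\le r,\ \|E\|_0\le N_0,\ \|E\|\le K_E\}.
$$

Here $\Omega$ is the set of observed positions, $\overline\Omega$ is its complement, and $\mathcal P_\Omega$ extracts the entries in $\Omega$. The data $\widehat W$ and the corruptions $E$ are supported on $\Omega$, and $\|\cdot\|$ is the Frobenius norm.

Their algorithm, PARSuMi, alternates proximal updates of $W$ and $E$. A majorization step protects it against failure of the inner solver for $W$. Their Theorem 1 states that the steps are square summable and that every limit point is stationary.

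That theorem does not give convergence of the iterates, and it requires $\epsilon$ to stay fixed. The second restriction matters because the Tikhonov term is meant to select, among the solutions of the unregularized problem, one with the smallest unobserved entries. A fixed $\epsilon>0$ biases the fit, while $\epsilon=0$ selects nothing.

The natural remedy is to use $\epsilon_k\to0$ at iteration $k$. Selection then requires $\sum_k\epsilon_k=\infty$ (Section 4.1). In this regime the regularizer is a non-summable perturbation, and the usual Kurdyka–Łojasiewicz (KL) argument does not apply.

We prove a convergence theorem that covers this regime.

- For the abstract algorithm of Wang et al., with any definable time-dependent objective and any inner solver, the steps of a bounded run are summable. So are suitable stationarity residuals.
- For Tikhonov continuation, boundedness need not be assumed. One limit point forces convergence of the whole run.
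- For (1), the limit is stationary for $F_0$. With a non-summable schedule, it also satisfies a first-order condition for the minimum-norm problem.

Definability is an additional hypothesis in the abstract setting, but it holds for (1). Some such hypothesis is needed, since descent methods can fail to converge even on a fixed smooth function (Absil et al. 2005).

Section 2 reviews earlier work. Section 3 presents the algorithm and the convergence results, and Section 4 tests the hypotheses on examples. The two theorems are proved in the Appendix.

## 2 A survey of results

### 2.1 Fixed objectives

Kurdyka (1998) proved that bounded gradient trajectories of definable functions have finite length. Attouch et al. (2010, 2013) and Bolte et al. (2014) developed the corresponding theory for nonsmooth alternating methods. Bento et al. (2026) give recent rate results, and Li, Bian and Toh (2026) prove convergence for a factorized robust PCA model.

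Safeguarded methods are analyzed by Li and Lin (2015) and Themelis et al. (2018). The fixed-objective case of our theorem is an adaptation of these ideas. The new content is the time dependence.

### 2.2 Objectives that change

For convex problems, slowly vanishing regularization and its selection effect are classical (Attouch and Cominetti 1996; Cabot 2005). Without convexity, convergence is known under sufficiently fast decay of a forcing term (Huang and Takáč 2001; Chill and Jendoubi 2003) or under summable errors (Frankel et al. 2015).

Xu, Li and Pong (2026) treat penalty and smoothing methods in a KL framework based on approximate subgradients of weakly convex functions. Rank and cardinality constraints are not weakly convex. In robust PCA, both Wang et al. and Lyu et al. (2026) stop their continuation after finitely many iterations, so that a fixed-objective theorem applies.

| | Nonconvex | Arbitrary inner solver | Whole sequence | Non-summable perturbation |
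|---|---|---|---|---|
| Wang et al. (2015) | Yes | Yes | No | No |
| Attouch et al. (2010), Bolte et al. (2014) | Yes | No | Yes | No |
| Frankel et al. (2015) | Yes | No | Yes | No |
| Cabot (2005) | No | No | Under conditions | Yes |
| This paper | Yes | Yes | Yes | Yes |

The closest geometric result is due to Daniilidis and Drusvyatskiy (2017): bounded trajectories swept by a definable moving set have finite length. Our Proposition 3 is a discrete form of their idea. Proposition 2 adapts Kurdyka's talweg construction (see also D'Acunto and Kurdyka 2006; Bolte et al. 2010). Corrected Lyapunov functions also appear in the proof of Thom's gradient conjecture (Kurdyka et al. 2000). To our knowledge, Proposition 4, which combines descent with arbitrary definable motion, is new.

## 3 Partially majorized proximal alternating minimization with a varying objective

### 3.1 Algorithm

Let $z=(x,y)$ range over a product $\mathcal X\times\mathcal Y$ of Euclidean spaces. For $t\ge0$, let

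$$
L_t(z)=f_t(x)+g_t(y)+q_t(x,y),\qquad q_t(x,y)=\tfrac12\|A_tx+B_ty-c_t\|^2,
$$

where $f_t,g_t$ are proper and lower semicontinuous and $A_t,B_t$ are linear.

We assume that $(t,z)\mapsto L_t(z)$ is *definable* in an o-minimal expansion of the real field. One may take $\mathbb R_{\mathrm{an},\exp}$, which contains the semialgebraic functions, $\exp$, $\log$, real powers and restricted analytic functions. We use three standard facts (van den Dries and Miller 1996).

- **(O1)** First-order constructions preserve definability. These include composition, infima, suprema, limits and derivatives.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Let $u(s,\tau)$ be a definable map on a subset of $\mathbb R^2$. There are an integer $\nu$ and a definable family of sets $Z_s$, each with at most $\nu$ points, with the following property. The domain of $u(s,\cdot)$ minus $Z_s$ consists of at most $\nu$ open intervals, on each of which every coordinate of $u(s,\cdot)$ is $C^1$ and monotone.

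By (O3), a bounded definable function of one variable has finite total variation. The bound is uniform over a bounded definable family.

The algorithm uses self-adjoint maps $S_k,T_k,M_k\succeq0$, which need not depend definably on $k$. We assume that, for some $\kappa\ge1$,

$$
A_k^*A_k\preceq\kappa S_k,\qquad A_k^*A_k+S_k\preceq M_k\preceq\kappa I,\qquad B_k^*B_k+T_k\preceq\kappa I. \tag{2}
$$

Where stated, we also assume

$$
S_k\succeq\kappa^{-1}I,\qquad T_k\succeq\kappa^{-1}I. \tag{3}
$$

**Algorithm 1.** Given $z_k$, put $m_k(x)=f_k(x)+q_k(x,y_k)$.

- **1a.** Obtain a candidate $\tilde x$ by any method.
- **1b.** Compute $\hat x\in\arg\min_x\{m_k(x)+\frac12\|x-x_k\|^2_{M_k-A_k^*A_k}\}$.
- **2.** Let $x_{k+1}$ minimize $m_k(x)+\frac12\|x-x_k\|_{S_k}^2$ over $\{\tilde x,\hat x\}$.
- **3.** Compute $y_{k+1}\in\arg\min_y\{g_k(y)+q_k(x_{k+1},y)+\frac12\|y-y_k\|_{T_k}^2\}$.

A *run* is any infinite sequence generated in this way. With constant data this is Algorithm 4 of Wang et al., whose hypotheses $S,T\succ0$ and $M\succ A^*A+S$ imply (2) and (3).

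### 3.2 A one-step inequality

Write

$$
d_k^2=\|x_{k+1}-x_k\|_{S_k}^2+\|y_{k+1}-y_k\|_{T_k}^2,\qquad \ell_{k+1}=L_k(z_{k+1}),\qquad b=2\kappa^2 .
$$

**Proposition 1.** *Every run satisfies*

$$
\ell_{k+1}+\tfrac14d_k^2\le L_k(z)+b\|z-z_k\|^2\qquad\text{for all }z. \tag{4}
$$

*Proof.* We omit the index $k$ on the data. Since $S\preceq M-A^*A$, Steps 1b and 2 give

$$
m(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|_S^2\le m(x)+\tfrac12\|x-x_k\|^2_{M-A^*A}.
$$

Add the inequality comparing $y_{k+1}$ with $y$ in Step 3, and use the identity

$$
q(x,y_k)+q(x_{k+1},y)-q(x_{k+1},y_k)-q(x,y)=\langle A(x_{k+1}-x),B(y-y_k)\rangle .
$$

This yields

$$
\ell_{k+1}+\tfrac12d_k^2\le L(z)+\tfrac12\|x-x_k\|^2_{M-A^*A}+\tfrac12\|y-y_k\|_T^2+\langle A(x_{k+1}-x),B(y-y_k)\rangle .
$$

By Young's inequality, the inner product is at most

$$
\tfrac1{4\kappa}\|A(x_{k+1}-x_k)\|^2+\tfrac12\|A(x-x_k)\|^2+(\kappa+\tfrac12)\|B(y-y_k)\|^2 .
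$$

By (2), the first term is at most $d_k^2/4$. All the other quadratic terms on the right sum to at most $(\kappa/2+\kappa^2)\|z-z_k\|^2$. ∎

This proposition does not use definability. For constant $L$, taking $z=z_k$ shows that $\ell_k$ is nonincreasing. Every limit point $\bar z$ then satisfies

$$
L(\bar z)\le\lim_k\ell_k\le L(z)+b\|z-\bar z\|^2\qquad\text{for all }z .
$$

Thus $\bar z$ is *proximal stationary*, meaning that $0$ is a proximal subgradient there. This recovers the stationarity conclusion of Wang et al. in its full generality.

### 3.3 A moving Lyapunov function

From now on, we use the algorithm only through (4). Fix a closed ball $\mathbb B$ that meets $\operatorname{dom}L_k$ for every integer $k\ge0$. At any other $t$ for which $\mathbb B$ misses $\operatorname{dom}L_t$, redefine $L_t=0$. Put

$$
e_t(u)=\min_{p\in\mathbb B}\{L_t(p)+3b\|p-u\|^2\},
$$

and let $P_t(u)$ be the set of minimizers. The function $e_t$ is finite and continuous, $e_t\le L_t$ on $\mathbb B$, and $P_t$ has closed graph. Set $\bar h=(1+b\operatorname{diam}(\mathbb B)^2)^{1/2}$.

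We first construct desingularizing functions that are bounded uniformly in time.

**Proposition 2.** *There are a constant $C$, a definable function $(t,\ell)\mapsto\Phi_t(\ell)\in[0,C]$, and finite sets $Z_t\subset\mathbb R$ with the following properties. Each $\Phi_t$ is nondecreasing and absolutely continuous on $\mathbb R$. If $u\in\mathbb B$, $p\in P_t(u)$, $0\le h\le\bar h$ and $\ell=e_t(u)-h^2\notin Z_t$, then*

$$
\Phi_t'(\ell)\,(\|u-p\|+h)\ge1. \tag{5}
$$

*Proof.* For given $(t,\ell)$, the triples $(u,p,h)$ with $u\in\mathbb B$, $p\in P_t(u)$, $0\le h\le\bar h$ and $e_t(u)-h^2=\ell$ form a compact set. Wherever it is nonempty, use (O2) to select a triple minimizing $\|u-p\|+h$. Apply (O3) to this selection as a function of $\ell$. This gives $Z_t$ and at most $\nu$ open intervals.

Fix $t$ and a point $\ell$ in one of these intervals. The function

$$
s\mapsto L_t(p(\ell))+3b\|p(\ell)-u(s)\|^2-h(s)^2-s
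$$

is at least $e_t(u(s))-h(s)^2-s=0$, and it vanishes at $s=\ell$. Its derivative there is zero, so

$$
1=6b\langle u-p,u'\rangle-2hh'\le(\|u-p\|+h)\,\psi_t(\ell),\qquad \psi_t:=6b(\|u'\|_1+|h'|).
$$

Here $\|\cdot\|_1$ is taken in orthonormal coordinates. Extend $\psi_t$ by zero and let $\Phi_t(\ell)=\int_{-\infty}^\ell\psi_t$.

The coordinates of $(u,h)$ are bounded, and monotone on each interval. Hence $\Phi_t(\ell)/(6b)$ is a sum of boundedly many absolute differences of their values or one-sided limits at definable endpoints. So $\Phi$ is definable and bounded. Inequality (5) holds for the selected triple, and by minimality it holds for all the others. ∎

Next, any bounded definable quantity can be nearly preserved from one time to the next by moving the point a summable distance.

**Proposition 3.** *Let $\Psi:[0,\infty)\times\mathbb B\to\mathbb R$ be bounded and definable. There is a definable $v:[1,\infty)\to(0,\infty)$ with $\sum_kv(k)<\infty$ such that, for all $t\ge1$ and $z\in\mathbb B$, some $u\in\mathbb B$ satisfies*

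$$
\|u-z\|+|\Psi(t,u)-\Psi(t-1,z)|\le v(t). \tag{6}
$$

*Proof.* Let $\omega(t)$ be the supremum over $z$ of the infimum over $u$ of the left side of (6). Choose a definable curve $\zeta:[0,\infty)\to\mathbb B$ such that the infimum at $z=\zeta(t-1)$ is at least $\omega(t)/2$. Testing with $u=\zeta(t)$ gives

$$
\tfrac12\omega(t)\le\|\zeta(t)-\zeta(t-1)\|+|\Psi(t,\zeta(t))-\Psi(t-1,\zeta(t-1))| .
$$

The curve $t\mapsto(\zeta(t),\Psi(t,\zeta(t)))$ is bounded and definable, so it has finite variation. Thus $\sum_k\omega(k)<\infty$, and we take $v(t)=\omega(t)+t^{-2}$. ∎

Moving the point creates an error of order $v^2$ in (4), which $\Phi_t$ may amplify without bound. We therefore cap the slope of $\Phi_t$ at $1/v(t)$. The main point is that the cap has summable variation in time when it is measured in the coordinate $\phi=\Phi_t(\ell)$.

**Proposition 4.** *There are nondecreasing $1$-Lipschitz functions $\Theta_k:[0,C]\to[0,C]$ and a summable sequence $\eta_k\ge\|\Theta_k-\Theta_{k-1}\|_\infty$, depending only on $L$, $b$ and $\mathbb B$, with the following property. Put $\Lambda_k=\Theta_k\circ\Phi_k$. For every run and every $k\ge2$ with $z_k\in\mathbb B$, there are $u_k\in\mathbb B$ and $p_k\in P_k(u_k)$ such that $\|u_k-z_k\|\le\eta_k$ and*

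$$
\Lambda_k(\ell_{k+1})+\tfrac12h_k\le\Lambda_{k-1}(\ell_k)+\eta_k,\qquad h_k:=\big(\tfrac14\min\{d_k,1\}^2+b\|u_k-p_k\|^2\big)^{1/2}. \tag{7}
$$

*Proof.* Apply Proposition 3 to $\Psi(t,z)=\Phi_t(e_t(z))$, and write $v_k=v(k)$.

For $t\ge1$ and $\phi\in[0,C]$, define $w(t,\phi)$ as follows. If $\phi=\Phi_t(\ell)$ at a point where $\Phi_t'(\ell)$ exists and is positive, then $\ell$ is unique, and we set

$$
w(t,\phi)=\min\Big\{1,\frac1{v(t)\Phi_t'(\ell)}\Big\}.
$$

Otherwise we set $w(t,\phi)=0$. Let $\Theta_k(\phi)=\int_0^\phi w(k,s)\,ds$. Then $\Lambda_k$ is absolutely continuous, with

$$
\Lambda_k'=\min\{\Phi_k',1/v_k\}\quad\text{almost everywhere}. \tag{8}
$$

The function $w$ is definable and takes values in $[0,1]$. By (O3), the total variation of $w(\cdot,\phi)$ is bounded uniformly in $\phi$. By Tonelli's theorem, the numbers

$$
\delta_k=\int_0^C|w(k,\phi)-w(k-1,\phi)|\,d\phi\ \ge\ \|\Theta_k-\Theta_{k-1}\|_\infty
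$$

are therefore summable. Put $\eta_k=\delta_k+(2b+2)v_k$.

Let $u_k$ be given by (6) for $(t,z)=(k,z_k)$, and take any $p_k\in P_k(u_k)$. Since $e_{k-1}(z_k)\le\ell_k$,

$$
\Lambda_k(e_k(u_k))\le\Theta_k(\Psi(k-1,z_k))+v_k\le\Lambda_{k-1}(\ell_k)+\delta_k+v_k. \tag{9}
$$

Use (4) with $z=p_k$, together with $\|p_k-z_k\|^2\le2\|p_k-u_k\|^2+2v_k^2$. This gives

$$
\ell_{k+1}\le e_k(u_k)-h_k^2+2bv_k^2 .
$$

By (8), $\Lambda_k$ is nondecreasing and $1/v_k$-Lipschitz, so

$$
\Lambda_k(\ell_{k+1})\le\Lambda_k(e_k(u_k)-h_k^2)+2bv_k. \tag{10}
$$

We have $\|u_k-p_k\|\le h_k\le\bar h$. If $2h_k\ge v_k$, then (5) and (8) give $\Lambda_k'\ge1/(2h_k)$ almost everywhere on $[e_k(u_k)-h_k^2,\,e_k(u_k)]$. Hence

$$
\Lambda_k(e_k(u_k)-h_k^2)\le\Lambda_k(e_k(u_k))-\tfrac12h_k+\tfrac14v_k. \tag{11}
$$

If $2h_k<v_k$, then (11) follows from monotonicity. Combining (9)–(11) proves (7). ∎

### 3.4 Convergence to a critical point

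Define the limiting objective by

$$
L_\infty(z)=\lim_{\delta\downarrow0}\ \lim_{t\to\infty}\ \inf_{\|z'-z\|\le\delta}L_t(z')\in[-\infty,\infty].
$$

The inner limit exists by definability. For a constant family, $L_\infty=L$.

**Theorem 1.** *Let $L$ be definable, assume (2), and let $(z_k)$ be a run of Algorithm 1. In parts (a)–(c), assume that the run is bounded.*

*(a) We have*

$$
\sum_k\big(\|x_{k+1}-x_k\|_{S_k}+\|y_{k+1}-y_k\|_{T_k}\big)<\infty ,
$$

*with a bound depending only on $L$, $\kappa$ and a ball containing the run. Under (3), the run has finite length and converges.*

*(b) For all large $k$ there are points $p_k$ and proximal subgradients $\xi_k$ of $L_k$ at $p_k$ such that $\sum_k(\|p_k-z_k\|+\|\xi_k\|)<\infty$.*

*(c) Every limit point $\bar z$ satisfies $L_\infty(\bar z)\le L_\infty(z)+3b\|z-\bar z\|^2$ for all $z$.*

*(d) Assume (3), and let $L_t=L^0+\epsilon(t)R$ with $L^0$, $R$ and $\epsilon$ definable. Suppose that $L^0$ is lower semicontinuous and bounded below, $R\ge0$ is locally Lipschitz, $L^0+R$ is coercive, and $\epsilon>0$ is nonincreasing with limit $0$. Then either $\|z_k\|\to\infty$, or the run has finite length and converges.*

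The proof is in the Appendix. Part (a) removes the squares from the estimate of Wang et al., and part (c) identifies the limit. Part (b) is fine enough to detect a regularizer whose weight vanishes. Part (d) rules out runs that wander far away and keep returning.

Multiplying $L_t$ by a positive definable function of $t$ preserves definability. So (2) and (3) need only hold after such a rescaling, and the theorem then applies to the rescaled family. This covers growing penalty parameters and vanishing step sizes.

### 3.5 Vanishing regularization in (1)

Let $\epsilon:[0,\infty)\to(0,1]$ be definable and nonincreasing. Write $\epsilon_k=\epsilon(k)$ and $\epsilon_\infty=\lim_k\epsilon_k$. Examples include $\epsilon_0(1+t)^{-a}$ for any $a\ge0$, $\epsilon_0/\log(e+t)$, and $\epsilon_0\,0.8^t$.

Let $H_t$ equal $1$ on $\Omega$ and $\sqrt{\epsilon(t)}$ elsewhere, and let $\circ$ be the entrywise product. Take $A_tW=H_t\circ W$, $B_tE=E$ and $c_t=\widehat W$, and let $f+g$ be the indicator of $\mathcal C$.

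We keep the proximal terms and the majorizer of PARSuMi at their initial values:

$$
S=\beta_1A_0^*A_0,\qquad T=\beta_2I,\qquad M\succeq(1+\beta_1)A_0^*A_0,\qquad \beta_1,\beta_2>0 .
$$

Then (2) and (3) hold. With $M=(1+\beta_1)I$, Step 1b is a truncated SVD. Step 3 is the thresholding step of Wang et al. Their default majorizer makes $M-A^*A-S$ singular, which (2) permits although their strict inequality does not.

Put $\mathcal K(W,E)=\mathcal P_\Omega(W+E)$ and $R(W,E)=\frac12\|\mathcal P_{\overline\Omega}W\|^2$. For $\bar z\in\mathcal C$, the minimum-norm problem with the same fitted values is

$$
\min\{R(z):z\in\mathcal C,\ \mathcal Kz=\mathcal K\bar z\}. \tag{12}
$$

**Theorem 2.** *The following hold for all data, sampling patterns, starting points and inner solvers.*

*(a) If $\epsilon_\infty>0$, every run has finite length and converges to a proximal stationary point of $F_{\epsilon_\infty}$ on $\mathcal C$.*

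*(b) If $\epsilon_\infty=0$, then either $\|W_k\|\to\infty$, or the run has finite length and converges to a proximal stationary point $\bar z$ of $F_0$ on $\mathcal C$.*

*(c) In the convergent case of (b), suppose that $\sum_k\epsilon_k=\infty$. Then there are points $p_j\to\bar z$ in $\mathcal C$, multipliers $\lambda_j$, and proximal normals $n_j$ to $\mathcal C$ at $p_j$ such that*

$$
\nabla R(p_j)+\mathcal K^*\lambda_j+n_j\to0. \tag{13}
$$

*(d) In the setting of (c), $\bar z$ satisfies the KKT condition $0\in\nabla R(\bar z)+\operatorname{range}\mathcal K^*+N_{\mathcal C}(\bar z)$ for (12), with the limiting normal cone, in either of these cases:*

- *(i) near $\bar z$, the set $\mathcal C$ is a smooth manifold on which $\mathcal K$ has constant rank;*
- *(ii) $F_0(\bar z)=0$, and $\mathcal P_\Omega\widehat W$ lies outside a null set that depends only on $\mathcal C$ and $\Omega$.*

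Condition (13) is the approximate KKT condition for (12), of the type studied by Andreani et al. (2011).

## 4 Examples and discussions

### 4.1 Selection needs a non-summable schedule

Let $W\in\mathbb R^{1\times2}$ with only the first entry observed, $r=1$ and $N_0=0$. Suppose that Step 1a solves the proximal subproblem exactly. Iteration $k$ then multiplies the missing entry by $\beta_1\epsilon_0/(\beta_1\epsilon_0+\epsilon_k)$. From a nonzero start, this entry tends to its minimum-norm value $0$ if and only if $\sum_k\epsilon_k=\infty$.

### 4.2 Divergence can occur

Let $r=1$, $N_0=0$, and let the data be $\left(\begin{smallmatrix}0&1\\1&?\end{smallmatrix}\right)$. No matrix of rank at most one fits them exactly.

At a nonzero stationary point $uv^T$ of $F_0$, the gradient is a nonzero multiple of $u_\perp v_\perp^T$ with zero $(2,2)$ entry. This forces $u_1v_1=0$, and hence $F_0\ge\frac12$. Also $F_0(0)=1$.

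Now take $\epsilon_0\le\frac18$ and $W_0=\left(\begin{smallmatrix}1/2&1\\1&2\end{smallmatrix}\right)$. All objective values along the run are at most $\frac38$. By Theorem 2(b), the run tends to infinity whenever $\epsilon_\infty=0$.

### 4.3 A monotone schedule is not enough

A common practice is to iterate almost to convergence and then divide $\epsilon$ by a constant. We show that Theorem 1(d) fails for such schedules.

Take $\mathcal Y=\{0\}$, $A=0$ and $S=M=I$, so that Algorithm 1 is the exact proximal point method. Let $z=(u,\tau)\in\mathbb C\times\mathbb R$. On the compact set

$$
\{(e^{i\theta},\tau):\ 0\le\tau\le1,\ \tau\le\theta\le2\pi+\tau/2\},
$$

put $L^0=100\tau^2-\tau^3\theta$, and let $L^0=\infty$ elsewhere. Let $R=200|1-\tau|$. These functions satisfy the hypotheses of Theorem 1(d).

Up to a constant, $L^0+\epsilon R$ equals $G=100(\tau-\epsilon)^2-\tau^3\theta$. We have $G\ge72\epsilon^2$ where $\tau\ge2\epsilon$, and the cubic term is $O(\epsilon^3)$ elsewhere.

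Hold a sufficiently small $\epsilon$ fixed, and start from a feasible point with

$$
|\tau-4\epsilon|\le0.1\epsilon,\qquad|\arg u-2\epsilon|\le0.1\epsilon. \tag{14}
$$

Without the cubic term and the constraints, the first subproblem is solved by $z^*=(u,\ \epsilon+(\tau-\epsilon)/201)$, with value below $5\epsilon^2$. This point is feasible. By strong convexity of the quadratic part, the first iterate is $z^*+O(\epsilon^{3/2})$, and there $G\le0.03\epsilon^2$.

From then on, descent implies that $|\tau-\epsilon|\le0.02\epsilon$ and that all steps are shorter than $\epsilon/4$. The angles in $(0.51\epsilon,0.98\epsilon)$ are therefore infeasible and cannot be jumped over.

By Theorem 1, the iterates converge to a stationary point. There $\theta=2\pi+\tau/2$, since otherwise increasing $\theta$ lowers $G$ to first order. So $u$ travels counterclockwise from angle about $2\epsilon$ to angle about $2\pi+\epsilon/2$. After finitely many steps, (14) holds with $\epsilon/4$ in place of $\epsilon$.

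Divide $\epsilon$ by $4$ and repeat. The resulting schedule is nonincreasing and tends to zero. The run is bounded, yet it accumulates at every point of the circle $\{|u|=1,\ \tau=0\}$.

## 5 Conclusion

Definable continuation never has to be switched off for bounded runs of safeguarded proximal alternating minimization to converge. In robust matrix completion, the Tikhonov term can thus be removed in the limit while its first-order selection effect is retained.

The results concern stationarity. They do not give global optimality or a rate of convergence. We also leave open whether the dichotomy in Theorem 1(d) holds for every definable family.

## A Appendix

### A.1 Proofs

**Proof of Theorem 1.**

(a) Choose $\mathbb B$ to contain the unit ball around every iterate. It meets each $\operatorname{dom}L_k$, at $z_{k+1}$. Summing (7) gives

$$
\sum_{k\ge2}h_k\le2C+2\sum_{k\ge2}\eta_k .
$$

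Since $\min\{d_k,1\}\le2h_k$ for $k\ge2$ and $d_k\le\sqrt\kappa\operatorname{diam}\mathbb B$ for all $k$, the stated bound follows. Under (3), $\|z_{k+1}-z_k\|\le\sqrt\kappa\,d_k$.

(b) Both $\|u_k-z_k\|\le\eta_k$ and $\|u_k-p_k\|\le h_k$ are summable. In particular, $p_k$ is interior to $\mathbb B$ for large $k$. Its minimizing property then makes $\xi_k=6b(u_k-p_k)$ a proximal subgradient of $L_k$ at $p_k$.

(c) Given $z$, enlarge $\mathbb B$ so that it also contains the unit ball around $z$. Along a subsequence with $z_k\to\bar z$, we have $u_k\to\bar z$ and $p_k\to\bar z$. For $0<\delta\le1$,

$$
L_k(p_k)\le\inf_{\|z'-z\|\le\delta}L_k(z')+3b(\|z-u_k\|+\delta)^2 .
$$

The lower limit of the left side is at least $L_\infty(\bar z)$. Let $k\to\infty$ along the subsequence, and then let $\delta\downarrow0$.

(d) Taking $z=z_k$ in (4) gives, for $k\ge1$,

$$
\Delta_k:=\ell_k-\ell_{k+1}\ge\tfrac14d_k^2+(\epsilon_{k-1}-\epsilon_k)R(z_k). \tag{15}
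$$

After subtracting a constant from $L^0$, we may assume that $\ell_k\downarrow0$.

Suppose that the run has a limit point $\bar z$, and let $\mathbb B_0$ be the closed unit ball around it. It suffices to prove that

$$
\sum_{k:\,z_k\in\mathbb B_0}d_k<\infty. \tag{16}
$$

Indeed, by (3) and (16), the run cannot leave $\mathbb B_0$ after a sufficiently late visit within distance $1/2$ of $\bar z$. It then has finite length.

Choose $\varrho$ larger than both $4\max_{\mathbb B_0}R$ and the Lipschitz constant of $R$ on $\mathbb B_0$. Call $k\ge2$ *low* if $\ell_k\le\varrho\epsilon_{k-1}$, and *high* otherwise.

*Low indices.* We have $L^0(z_k)\le\ell_1$ for $k\ge1$. By coercivity, some ball $\mathbb B\supseteq\mathbb B_0$ contains every $z_k$ with $R(z_k)\le\varrho$. Apply Proposition 4 to this ball, and put

$$
\hat\ell_k=\min\{\ell_k,\varrho\epsilon_{k-1}\},\qquad V_k=\Lambda_{k-1}(\hat\ell_k)\in[0,C].
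$$

If $k$ is low and $z_k\in\mathbb B$, then (7) gives

$$
V_{k+1}+\tfrac12h_k\le V_k+\eta_k. \tag{17}
$$

For every other $k\ge2$,

$$
\hat\ell_{k+1}\le\hat\ell_k-\varrho(\epsilon_{k-1}-\epsilon_k).
$$

For high $k$ this follows from the definition of $\hat\ell$. For low $k$ with $z_k\notin\mathbb B$, it follows from (15) and $R(z_k)>\varrho$. For all these indices, the properties of $\Theta_k$ give

$$
V_{k+1}\le V_k+\eta_k+\omega(k), \tag{18}
$$

where

$$
\omega(t)=\sup_{0\le s\le\varrho\epsilon(t-1)}\big[\Phi_t\big(s-\varrho\epsilon(t-1)+\varrho\epsilon(t)\big)-\Phi_{t-1}(s)\big]_+ .
$$

Choose a definable function $s$ such that $s(t-1)$ attains at least half of this supremum. The function $\varrho\epsilon(t)-s(t)$ is definable, nonnegative and tends to zero, so it is eventually nonincreasing. For large $t$ we therefore have

$$
s(t-1)-\varrho\epsilon(t-1)+\varrho\epsilon(t)\le s(t),
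$$

and hence

$$
\tfrac12\omega(t)\le|\Phi_t(s(t))-\Phi_{t-1}(s(t-1))| .
$$

The function $t\mapsto\Phi_t(s(t))$ is bounded and definable, so $\sum_k\omega(k)<\infty$. Summing (17) and (18) shows that $h_k$, and thus $d_k$, is summable over the low indices with $z_k\in\mathbb B$.

*High indices.* By (15), it suffices to sum $\sqrt{\Delta_k}$. The indices with $\ell_{k+1}\le\ell_k/2$ contribute a finite amount, because $\Delta_k\le\ell_k$ and $\ell_k$ decays geometrically along them. Consider a high $k$ with $z_k\in\mathbb B_0$ and $\ell_{k+1}>\ell_k/2$.

Let $e^0$, $P^0$ and $\Phi^0$ be the objects of Proposition 2 for the constant family $L^0$ on $\mathbb B_0$. That proposition uses only definability and lower semicontinuity. Take $p\in P^0(z_k)$ and put $\sigma=\|p-z_k\|$. By (4) and the definition of $e^0$,

$$
\ell_{k+1}\le e^0(z_k)-2b\sigma^2+\epsilon_kR(p),\qquad e^0(z_k)\le\ell_k-\epsilon_kR(z_k).
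$$

Since $\varrho\epsilon_k<\ell_k$, the choice of $\varrho$ yields

$$
\ell_k/4\le e^0(z_k)\le\ell_k,\qquad \sigma^2\le\Delta_k+\ell_k\sigma .
$$

In particular, $\sigma\le\sqrt{\Delta_k}+\ell_k$.

The derivative of $\Phi^0$ is definable and integrable. On a small interval $(0,s_0)$ it is monotone, so it is bounded above there by a nonincreasing integrable function $\psi$. Such a function satisfies $s\psi(s)\to0$ as $s\downarrow0$.

For large $k$, the positive number $e^0(z_k)$ avoids the finite exceptional set of Proposition 2. Then (5) with $h=0$ gives

$$
1\le\psi(\ell_k/4)\big(\sqrt{\Delta_k}+\ell_k\big).
$$

Thus $\psi(\ell_k/4)\sqrt{\Delta_k}\ge\frac12$ for large $k$, and

$$
\sqrt{\Delta_k}\le2\psi(\ell_k/4)\Delta_k\le2\int_{\ell_{k+1}}^{\ell_k}\psi(s/4)\,ds .
$$

These integrals have a finite sum, which proves (16). ∎

**Proof of Theorem 2.**

Here $L_\infty$ is $F_{\epsilon_\infty}$ plus the indicator of $\mathcal C$. Since $E$ is bounded on $\mathcal C$, the function $F_\epsilon$ is coercive on $\mathcal C$ for every $\epsilon>0$.

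(a) Inequality (15) holds for every nonincreasing schedule. Hence $F_{\epsilon_\infty}(z_k)\le\ell_k\le\ell_1$ for $k\ge1$, and the run is bounded. Apply Theorem 1(a) and (c).

(b) Apply Theorem 1(d) and (c), with $L^0$ equal to $F_0$ plus the indicator of $\mathcal C$.

(c) Theorem 1(b) and $\sum_k\epsilon_k=\infty$ give a subsequence along which $\xi_k/\epsilon_k\to0$. We have $p_k\to\bar z$ and

$$
\xi_k=\epsilon_k\nabla R(p_k)+\mathcal K^*(\mathcal Kp_k-\mathcal P_\Omega\widehat W)+n_k',
$$

where $n_k'$ is a proximal normal to $\mathcal C$ at $p_k$. Dividing by $\epsilon_k$ gives (13).

(d) In case (i), the subspaces $T_z\mathcal C\cap\ker\mathcal K$ vary continuously near $\bar z$. Any $a\in T_{\bar z}\mathcal C\cap\ker\mathcal K$ is therefore a limit of vectors $a_j\in T_{p_j}\mathcal C\cap\ker\mathcal K$. Pairing (13) with $a_j$ gives $\langle\nabla R(\bar z),a\rangle=0$. Hence $\nabla R(\bar z)\in(T_{\bar z}\mathcal C)^\perp+\operatorname{range}\mathcal K^*$, which is the KKT condition.

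For case (ii), we use the projection formula of Bolte et al. (2007). It shows that the closed semialgebraic set $\mathcal C$ has a finite partition into manifolds, of any prescribed finite smoothness, such that $N_{\mathcal C}(z)$ is orthogonal to the tangent space of the manifold containing $z$. By Sard's theorem, almost every data vector is a regular value of $\mathcal K$ on each of these manifolds.

Fix such data. Since $\mathcal K\bar z=\mathcal P_\Omega\widehat W$, the map $\mathcal K$ is surjective on the tangent space at $\bar z$. Suppose that the multipliers in (13) were unbounded. Dividing by $\|\lambda_j\|$ and passing to a subsequence would give a unit vector $\lambda$ with $-\mathcal K^*\lambda\in N_{\mathcal C}(\bar z)$, contradicting this surjectivity. So the multipliers are bounded, and a subsequential limit of (13) is the KKT condition. ∎
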